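# Universal Nonlinear Prediction at the Lyapunov Dimension via Context Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

Universal nonlinear predictors are usually analyzed as regression algorithms, as if the regressor could be chosen independently of the signal. In prediction, the regressor is the signal's own past. This paper studies when that matters under square loss. For every class of fixed finite order whose range lies strictly inside that of the signal, we show that the worst-case regrets of prediction and regression agree to within a constant factor. For signals that can be predicted well, the two problems separate. We compete against all Lipschitz functions of the infinite past with exponentially fading memory. In regression, this class forces loss $n^{1-o(1)}$ even when one of its members is perfect. In prediction, a context tree with polylogarithmic cost per sample attains $1+o(1)$ times the best loss in the class plus $n^{1-2/D+o(1)}$, on every bounded individual sequence. Here $D$ is finite and explicit. Against a smooth competitor, piecewise linear nodes reduce the additive term to $n^{(1-4/D)_++o(1)}$, where $D$ is the competitor's Lyapunov dimension. Lower bounds show that this exponent is optimal and, under mild conditions on the gain together with an integrality condition, determine the Lipschitz minimax regret at every noise level up to logarithmic factors.

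**Index Terms**

universal, prediction, context tree, fading memory, Lyapunov dimension, minimax regret.

## I. Introduction

Piecewise linear models are a standard tool for predicting nonlinear signals. Kozat, Singer and Zeitler [1] showed that a context tree over the regressor space competes with a very large family of such models, and hence with smooth predictors, on every bounded sequence. Their upper bounds make no use of the fact that the regressor consists of past samples, and their lower bounds cover only the scalar case. Their experiments on the Hénon map suggest that this fact matters, since the weights of the tree trace out the attractor. In this paper we ask whether predicting a signal from its own past is easier than regression, and by how much.

Let $x^n=\{x[t]\}_{t=1}^n$ be an arbitrary sequence in $[-1,1]$, with $x[t]=0$ for $t\le0$. The *history* at time $t$ is
$$u[t]=(x[t-1],x[t-2],\ldots)\in U=[-1,1]^{\mathbb N}.$$
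A sequential algorithm $\hat x$ and a competing function $f$ incur the losses
$$l_n(\hat x)=\sum_{t=1}^n(x[t]-\hat x[t])^2,\qquad l_n(f)=\sum_{t=1}^n(x[t]-f(u[t]))^2 .$$

We first show that, for a fixed finite order and worst-case signals, prediction is as hard as regression. Apart from a margin on its range, the class is arbitrary.

We then drop the bound on the order. For $0<\rho<1$, let
$$\|u\|=\sup_{j\ge1}\rho^{j-1}|u_j|,\qquad \lambda=\ln(1/\rho).$$
For $G\ge1$, let $\mathcal F(G,\rho)$ be the class of all $G$-Lipschitz functions $f:U\to[-1,1]$. These are Lipschitz filters with fading memory in the sense of Boyd and Chua [9]. Every contracting recurrent predictor with Lipschitz input and readout maps, started at rest, belongs to such a class, whatever its state dimension. Indeed, if the state contracts by $\rho_0<\rho$, the input enters with gain $b$, and the readout is 1-Lipschitz, then any $G\ge b/(1-\rho_0/\rho)$ will do.

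In regression this class admits no polynomial rate. With $k=\lceil\sqrt{2\ln n/\lambda}\rceil$, a grid gives $\rho^{-k(k+1)/2}\ge n$ points of $U$ that are $\rho^k$ apart. Any labels $\pm\rho^k/2$ on these points are fitted exactly by a member of the class. Every algorithm therefore suffers loss at least $n\rho^{2k}/4=n^{1-o(1)}$ against a perfect competitor.

In prediction the competitor constrains the regressors. If $f$ predicts well, the histories form an approximate orbit of the dynamical system defined by $f$, and so stay near a set of finite dimension. If $f$ predicts badly, its own loss pays for the excursions. This leads to
$$l_n(\hat x)\le(1+o(1))\,l_n(f)+n^{(1-2s/D)_++o(1)}\qquad\text{for every }x^n,\tag{1}$$
with $s=1$ for Lipschitz $f$ and $s=2$ for smooth $f$. For smooth $f$, the number $D$ is its Lyapunov dimension, which is at most
$$D_0=1+\frac{\ln G}{\ln(1/\rho)} .\tag{2}$$
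This is the Kaplan–Yorke formula [16] for expansion rate $G$ and contraction rate $\rho$.

The regret can also be found at every noise level. For $0\le\sigma\le1$, define
$$R_n(\sigma)=\inf_{\hat x}\ \sup\{l_n(\hat x)-l_n(f):\ x^n,\ f\in\mathcal F(G,\rho),\ l_n(f)\le n\sigma^2\}$$
and
$$\Psi_D(n,\sigma)=\begin{cases}n^{1-2/D},&n\sigma^D\le1,\\[2pt] n\sigma^2\exp\left(-\sqrt{2\lambda\ln(n\sigma^D)}\right),&n\sigma^D\ge1.\end{cases}$$
If $G>2$, $D_0\ge2$ and $G/\rho$ is an integer, our bounds give
$$R_n(\sigma)=\tilde\Theta\big(\Psi_{D_0}(n,\sigma)\big)\qquad\text{uniformly in }\sigma.\tag{3}$$
For example, with $G=4$ and $\rho=1/2$, the noiseless loss falls from $n^{1-o(1)}$ in regression to $\tilde\Theta(n^{1/3})$ in prediction. Throughout, a tilde on $O$, $\Omega$ or $\Theta$ hides a fixed power of $\ln n$. Constants $c,C$ may depend on the class, but not on $n$, $\sigma$ or $x^n$.

Online regression has a general minimax theory [3], [4] and efficient algorithms for Hölder and Besov classes [5]–[7]. Their rates depend on the dimension of the regressor, or on an intrinsic dimension of the data, as in [8]. In (1), nothing is assumed about the data. Lower bounds for prediction itself were built for particular classes in [1], [2]. The closest general result to our first theorem is that of Raman, Subedi and Tewari [14], who relate first-order prediction under the zero–one loss to the Littlestone dimension.

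For fading memory systems, Kulkarni and Posner [10] proved consistency of nearest neighbor prediction. Rates for stochastic nonlinear systems in terms of metric entropy appear in [11], and bounds in terms of the conditioning of a linear observer in [12]. Sharp rates for linear-logistic models with infinite memory appear in [13]. Farmer and Sidorowich [15] proposed that forecast error should scale with the dimension of the attractor, and (1) is a form of their law for individual sequences. Our covering arguments adapt those used for attractors by Douady and Oesterlé [17], [18] to approximate orbits with arbitrary residuals. The predictor sums corrections along a path of the tree, as in [5], [6].

Section II treats classes of finite order. Section III constructs the context tree predictor and analyzes it for Lipschitz competitors, and Section IV does so for smooth ones. Lower bounds are given in Section V.

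## II. Nonlinear Prediction: Finite Order

Let $\mathcal F$ be a nonempty class of functions of the last $p$ samples, and let $R_n^{\rm pred}$ be its minimax regret over all $x^n$. Let $R_n^{\rm reg}$ be its minimax regret in regression. There, round $i$ reveals an arbitrary $v_i\in[-1,1]^p$, the algorithm outputs $\hat y_i$, and an arbitrary $y_i\in[-1,1]$ is revealed.

**Theorem 1:** *For every $p\ge1$ and $0<\delta<1$ there is a constant $C$ such that, for every class $\mathcal F$ with values in $[-1+\delta,1-\delta]$ and every $n$,*
$$R_n^{\rm pred}\le R_n^{\rm reg}\le C\,(R_n^{\rm pred}+1).$$

Thus every regression lower bound for such a class holds for prediction, at every order. In particular, by [3], [4], sublinear prediction regret is possible exactly when the sequential fat-shattering dimension of $\mathcal F$ is finite at every scale.

### A. Proof of Theorem 1

The first inequality is immediate. For the second, we build a regression algorithm from a predictor with regret at most $R$ at horizon $n$. The difficulty is that a signal must be steered to each regressor $v_i$, and the predictor could profit from anticipating the steering. We therefore steer with the correct conditional mean, and show that the predictor's regret pays for the information that this reveals.

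Let $\bar x[t]$ be the predictor's output clipped to $[-1+\delta/2,1-\delta/2]$. Put $\gamma=\delta/8$ and $\kappa=\delta/161$, and take any integer $m$ with $1\le m\le\frac12\gamma^p\lfloor n/(p+1)\rfloor$. We play $m$ rounds of regression and write $e_i=y_i-\hat y_i$.

The predictor is fed a random sequence of length $n$, governed by base means $\mu[t]$ specified below. For round $i$, we repeat trials of $p$ steps.

1. At each step of a trial, a coin succeeds with probability $\gamma$. On success we emit the corresponding entry $w$ of $v_i$, oldest entry first. On failure we emit a sign $\pm1$ with mean $(\mu[t]-\gamma w)/(1-\gamma)$. The sample therefore has mean $\mu[t]$.
2. If all $p$ coins succeed, the regressor equals $v_i$, and the next step is a *query*. We record $\xi_i=\bar x[t]$, emit a sign with mean $\mu[t]+\kappa e_i$, and pass to round $i+1$.

After $m$ queries we emit signs with mean $\mu[t]$. If query $i$ is not reached within $n$ steps, we set $\xi_i=0$. There is room for $\lfloor n/(p+1)\rfloor$ trials, whose expected number of successes is at least $2m$. By Chebyshev's inequality, some query is missed with probability at most $2/m$. The expected number $Z$ of missed queries is thus at most 2.

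Let $Q$ be the law of the coins and signs when $\mu[t]=\bar x[t]$. The regression algorithm uses the product weights of [19]:
$$\hat y_i=\frac{\mathbb E_Q[w_i\xi_i]}{\mathbb E_Q[w_i]},\qquad w_i=\prod_{j<i}\Big(1+\tfrac1{16}e_j(\xi_j-\hat y_j)\Big).$$
It is sequential, because the $Q$-law of $\xi_1,\ldots,\xi_i$ depends only on $v_1,\ldots,v_i$ and $e_1,\ldots,e_{i-1}$. By induction, $\mathbb E_Qw_i=1$.

Fix the regression data and $f\in\mathcal F$, and write $f_i=f(v_i)$. Let $P$ be the law when $\mu[t]=f(u[t])$, and put
$$S=\mathbb E_P\sum_{t=1}^n(f(u[t])-\bar x[t])^2,\qquad V=\sum_{i=1}^m(f_i-\hat y_i)^2 .$$
Under either law, every sign has mean at most $1-\delta/4$ in modulus. The divergence between signs with means $a$ and $b$ is at most $(a-b)^2/(1-b^2)$. The chain rule therefore gives $\mathrm{KL}(P\|Q)\le5S/\delta$.

By Jensen's inequality, $\mathbb E_P\ln w_{m+1}\le\mathrm{KL}(P\|Q)$. Using $|e_i|\le2$ and $\ln(1+z)\ge z-z^2$ for $|z|\le1/4$, we obtain
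$$2\,\mathbb E_P\sum_ie_i(\xi_i-\hat y_i)\le\frac{160S}{\delta}+\frac12\mathbb E_P\sum_i(\xi_i-\hat y_i)^2\le\frac{160S}{\delta}+S+Z+V.\tag{4}$$

Under $P$, the conditional mean $\nu$ of each sample lies in the clipping interval. The predictor's conditional expected regret at that step is therefore at least
$$(\bar x-\nu)^2-(f-\nu)^2=(f-\bar x)^2+2(\nu-f)(f-\bar x).$$
Here $\nu-f=\kappa e_i$ at query $i$, and $\nu=f$ elsewhere. Summing over $t$ and allowing for missed queries gives
$$2\,\mathbb E_P\sum_ie_i(f_i-\xi_i)\le(R-S)/\kappa+4Z.\tag{5}$$

The regression regret against $f$ equals $2\sum_ie_i(f_i-\hat y_i)-V$. By (4), (5) and the choice of $\kappa$, it is at most $R/\kappa+10$. Finally, $n$ rounds can be divided into a bounded number of blocks of admissible length $m$, with a restart in each block. If no length is admissible, then $n$ is bounded and the claim is trivial. ■

## III. Nonlinear Prediction: Fading Memory

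Theorem 1 uses noise of constant amplitude, and its constant grows with $p$. We now allow infinite memory and take the competitor's loss into account.

**Theorem 2:** *Let $D\ge\max\{2,\lambda^{-1}\ln\lceil G/\rho\rceil\}$. There is a deterministic sequential predictor, depending only on $n$ and $\rho$ and using $O(\ln^3n)$ operations per sample, such that uniformly over all $x^n$ and $f\in\mathcal F(G,\rho)$,*
$$l_n(\hat x)\le(1+o(1))\,l_n(f)+n^{1-2/D+o(1)}.\tag{6}$$
*Moreover, if $l_n(f)\le n\sigma^2$ with $0\le\sigma\le1$, then*
$$l_n(\hat x)-l_n(f)\le\tilde O\big(\Psi_D(n,\sigma)\big).\tag{7}$$

The construction also covers smooth competitors. Write $\|a\|_*=\sum_j\rho^{1-j}|a_j|$. We call $f\in\mathcal F(G,\rho)$ *smooth*, with constant $G_2$, if there are gradients $f'(z)=(f_j(z))_{j\ge1}$ such that, for all $u,z\in U$,
$$\|f'(z)\|_*\le G,\qquad\|f'(u)-f'(z)\|_*\le G_2\|u-z\|,$$
$$|f(u)-f(z)-f'(z)\cdot(u-z)|\le G_2\|u-z\|^2 .$$
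The predictor has a parameter $s$, equal to 1 for Lipschitz competitors and 2 for smooth ones. We assume throughout that $n$ is large.

### A. Proof of Theorem 2

We first define the contexts. Let $K=\lceil\lambda^{-1}\ln n\rceil$. A context of depth $k\le K$ quantizes the last $k$ samples, the older ones more coarsely. A single grid would not do, since an arbitrarily small set can meet $2^k$ of its cells. We use shifted grids, as in [20].

For $0\le i\le k$, let $\Gamma_i=6\rho^k(i+(k+1)\mathbb Z)$. Each of the $k$ numbers $\rho^{j-1}u_j$, $j\le k$, is within $2\rho^k$ of at most one of these $k+1$ grids. Hence some $\Gamma_i$ is farther than $2\rho^k$ from all of them. The context $q_k(u)$ consists of the least such $i$ and the $k$ cells of $\Gamma_i$ containing these numbers. Two properties follow.

- **(Q1)** If $q_k(u)=q_k(u')$, then $\|u-u'\|\le h_k:=6(k+1)\rho^k$.
- **(Q2)** A set of diameter at most $2\rho^k$ has at most $k+1$ contexts of depth $k$, at most one for each $i$.

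The tree is grown sequentially. When $q_k(u[t])$ first appears, it becomes a node $v$ with *anchor* $z_v=u[t]$ and, for $k\ge1$, parent $q_{k-1}(u[t])$. At time $t$, the *active* nodes are the leaf $q_K(u[t])$ and its ancestors. By (Q1), an active node of depth $k$ satisfies
$$\|u[t]-z_v\|\le H_k:=\sum_{i\ge k}h_i=O((k+1)\rho^k).$$

A node of depth $k$ holds a vector $\theta_v$, initially zero, in the Euclidean ball of radius $b_k=KH_k^s$. Its features are
$$\phi_v(u)=\Big(1,\ \big(\rho^{j-1}(u_j-z_{v,j})/H_k\big)_{j\le2K}\Big),$$
which have Euclidean norm at most $\sqrt{2K+1}$ when $v$ is active. The prediction $\hat x[t]$ is
$$\tilde x[t]=\sum_{v\text{ active}}\theta_v\cdot\phi_v(u[t])\tag{8}$$
clipped to $[-1,1]$. Each active node then takes a projected gradient step. Its gradient is $\nabla=2(\tilde x[t]-x[t])\phi_v(u[t])$ and its step size is $b_k(2/\sum|\nabla|^2)^{1/2}$, where the sum runs over its gradients so far. Zero gradients are skipped. The standard guarantee for this rule [21] is that, for every $\theta$ in the ball,
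$$\sum\nabla\cdot(\theta_v-\theta)\le3b_k\Big(\sum|\nabla|^2\Big)^{1/2}.\tag{9}$$

Let $M_k$ be the final number of nodes of depth $k$, and put $W=\max_{k\le K}\rho^{2sk}M_k\ge1$.

**Lemma 1:** *For $f\in\mathcal F(G,\rho)$, assumed smooth if $s=2$,*
$$l_n(\hat x)\le l_n(f)+\tilde O\big(W+\sqrt{W\,l_n(f)}\big).$$

*Proof:* Let $P_z(u)=f(z)$ if $s=1$, and $P_z(u)=f(z)+\sum_{j\le2K}f_j(z)(u_j-z_j)$ if $s=2$. In both cases,
$$|f(u)-P_z(u)|\le C(\|u-z\|^s+\rho^{2K}).$$
For a node $v$ with parent $v'$, define $\theta_v^*$ by $\theta_v^*\cdot\phi_v=P_{z_v}-P_{z_{v'}}$. At the root, omit the second term. Since $\|z_v-z_{v'}\|\le h_{k-1}\le CH_k$, the last display and the Lipschitz bound on $f'$ give $|\theta_v^*|\le CH_k^s\le b_k$.

With these vectors, (8) telescopes to $P_z(u[t])$, where $z$ is the anchor of the leaf. This differs from $f(u[t])$ by $O(K/n)$, so its total loss is at most $l_n(f)+O(K)$.

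Let $l_v$ be the loss of $\tilde x$ while $v$ is active. Exactly one node of each depth is active at a time, so the sum of $\sqrt{l_v}$ over depth $k$ is at most $\sqrt{M_kl_n(\tilde x)}$. Convexity and (9) give
$$l_n(\tilde x)\le l_n(f)+O(K)+6\sqrt{2K+1}\sum_{k\le K}b_k\sqrt{M_kl_n(\tilde x)}.$$
The last term is $\tilde O(\sqrt{Wl_n(\tilde x)})$. Solve this quadratic inequality and use $l_n(\hat x)\le l_n(\tilde x)$. □

It remains to count nodes. This is where we use that the regressor is the past of the signal, through the identity
$$\|u[t+1]-u[t'+1]\|=\max\big\{|x[t]-x[t']|,\ \rho\|u[t]-u[t']\|\big\}.\tag{10}$$

Let $e[t]=x[t]-f(u[t])$ be the residuals of $f$. Call the pair $(x^n,f)$ *$d$-confined*, with integer constant $C_1$, if the following holds for every integer $a\ge1$. The histories $u[t]$ with $t>C_1a$ whose last $C_1a$ residuals are at most $\rho^a/C_1$ in modulus can be covered by $C_1\rho^{-ad}$ sets of diameter at most $2\rho^a$.

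**Lemma 2:** *Every pair with $f\in\mathcal F(G,\rho)$ is $D$-confined, with a constant depending only on $G$ and $\rho$.*

*Proof:* Let $b=\lceil G/\rho\rceil\le\rho^{-D}$. Consider histories in a set of diameter $r$ whose next residual is at most $\tau$ in modulus. Their next samples lie in an interval of length $Gr+2\tau$. Cut this interval into $b$ equal parts. By (10), the successor histories fall into $b$ sets of diameter at most $\rho r+2\tau$.

Start from $U$, which has diameter 2, and repeat this $a+a_0$ times, where $\rho^{a_0}\le1/2$. This gives $b^{a+a_0}$ sets of diameter at most $\rho^a+2\tau/(1-\rho)$. Take $\tau=(1-\rho)\rho^a/2$. □

The next lemma continues the count below the level of the residuals. Put $C_2=(G/\rho+3)\rho^{-1/2}$ and $B_m=C_2^m\rho^{-m^2/2}$.

**Lemma 3:** *If $(x^n,f)$ is $d$-confined, then for integers $a,m\ge0$ with $a+m\le K$,*
$$M_{a+m}\le\tilde O\big(B_m\rho^{-ad}+\rho^{-2a}l_n(f)\big).$$
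*The second term may be omitted when $a=0$.*

*Proof:* Call $t$ good if $t>C_1a+m$ and, when $a\ge1$, its last $C_1a+m$ residuals are at most $\rho^a/C_1$ in modulus. Only $\tilde O(1+\rho^{-2a}l_n(f))$ times are not good, and only $m$ when $a=0$. Each creates at most one node of depth $a+m$.

For good $t$, the histories $u[t-m]$ lie in $C_1\rho^{-ad}$ sets of diameter $2\rho^a$, and the following $m$ residuals are at most $2\rho^a$ in modulus. Both statements are trivial for $a=0$.

We advance these sets one step at a time. At step $i$, a set of diameter $2\rho^{a+i-1}$ has its next samples in an interval of length $2G\rho^{a+i-1}+4\rho^a$. Cut this interval into at most $(G/\rho+3)\rho^{-i}$ parts of length at most $2\rho^{a+i}$. By (10), the resulting sets have diameter at most $2\rho^{a+i}$. After $m$ steps the number of sets has grown by a factor at most $B_m$. Now apply (Q2). □

We can now derive (1), with $d$ in place of $D$, for any $d$-confined pair. Take $m=\lceil(\ln n)^{1/3}\rceil$, so that $B_m=n^{o(1)}$. Lemma 3 with $a=0$ gives $M_k=n^{o(1)}$ for $k<m$. For $k=a+m$, combine Lemma 3 with $M_k\le n$ and the inequality $\rho^{2sa}\min\{n,\rho^{-ad}\}\le n^{(1-2s/d)_+}$. This yields
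$$W\le\tilde O(\rho^{2m}l_n(f))+n^{(1-2s/d)_++o(1)}.$$
We have $\sqrt{Wl_n(f)}\le\rho^ml_n(f)+\rho^{-m}W$. Since $\rho^{-m}=n^{o(1)}$ exceeds every power of $\ln n$, Lemma 1 gives
$$l_n(\hat x)\le(1+o(1))\,l_n(f)+n^{(1-2s/d)_++o(1)}.\tag{11}$$
With $s=1$ and Lemma 2, this is (6).

For (7), we may increase $\sigma$ so that $n\sigma^D\ge1$. Let $m$ be the largest integer with $B_m\le n\sigma^D$. Then
$$\lambda m\ge\sqrt{2\lambda\ln(n\sigma^D)}-C.$$
For $k=a+m$, the inequality $\min\{n,y\}\le n^{1-2/D}y^{2/D}$ and Lemma 3 give
$$\rho^{2k}M_k\le\rho^{2m}\,\tilde O\big(l_n(f)+n^{1-2/D}B_m^{2/D}\big)=\tilde O(\rho^{2m}n\sigma^2).$$
For $k<m$, the sequence $\rho^{2k}B_k$ is log-convex, so $\rho^{2k}M_k\le\tilde O(1+\rho^{2m}B_m)$. This is also $\tilde O(\rho^{2m}n\sigma^2)$, because $\rho^2\le\rho^{2m}B_m\le\rho^{2m}n\sigma^2$. Lemma 1 now bounds the regret by $\tilde O(\rho^mn\sigma^2)$, which is (7). ■

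### B. Algorithmic description

At each time $t$, the predictor does the following.

1. Compute $q_0(u[t]),\ldots,q_K(u[t])$ and create the missing nodes. Store the first $2K$ coordinates of each new anchor.
2. Follow parent pointers from $q_K(u[t])$ to the root.
3. Output (8), clipped to $[-1,1]$.
4. Observe $x[t]$ and update the $K+1$ active vectors.

This takes $O(K^2)$ arithmetic operations and $K+1$ lookups in balanced search trees with keys of length $O(K)$. The total is $O(\ln^3n)$ per sample. The predictor never uses $G$, $D$ or $\sigma$.

## IV. Piecewise Linear Prediction: Lyapunov Dimension

For smooth $f$, the worst-case gain can be replaced by the actual expansion rates of $f$. The dynamical system defined by $f$ is
$$F(u)=(f(u),u_1,u_2,\ldots).$$
Give histories the Hilbert norm $|w|^2=\sum_j\rho^{2(j-1)}w_j^2$. It dominates $\|w\|$, and $U$ is compact in it.

Let $A_\ell(z)$ be the derivative of $F^\ell$ at $z$. The operator $A_\ell^*A_\ell$ is $\rho^{2\ell}I$ plus a positive semidefinite operator of rank at most $\ell$. So $A_\ell(z)$ has singular values $\alpha_1\ge\alpha_2\ge\cdots\ge\rho^\ell$. For $d>0$ and $i=\lfloor d\rfloor$, put
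$$\omega_d(A_\ell(z))=\alpha_1\cdots\alpha_i\,\alpha_{i+1}^{d-i}.$$
The uniform *Lyapunov dimension* of $f$ on a set $S\subseteq U$ is, as in [17], [18],
$$D(f,S)=\inf\Big\{d>0:\ \limsup_{\ell\to\infty}\frac1\ell\ln\sup_{z\in S}\omega_d(A_\ell(z))<0\Big\}.$$

**Theorem 3:** *Let $f\in\mathcal F(G,\rho)$ be smooth. The predictor of Section III with $s=2$ satisfies*
$$l_n(\hat x)\le(1+o(1))\,l_n(f)+n^{(1-4/D(f,S))_++o(1)},$$
*uniformly over all sequences whose histories lie in $S$. Moreover, $D(f,U)\le D_0$. With $D_0$ in place of $D(f,S)$, the bound is uniform over all $x^n$ and all smooth $f\in\mathcal F(G,\rho)$ with a given constant $G_2$.*

In particular, the additive term is $n^{o(1)}$ whenever the Lyapunov dimension is at most 4, however many past samples $f$ uses.

### A. Proof of Theorem 3

Take any $d$ in the set defining $D(f,S)$. By (11), it suffices to prove $d$-confinement. Let $i=\lfloor d\rfloor$ and $C_d=2^i(4\sqrt{i+1}/\rho)^d$. Fix $\ell$ such that
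$$\ell\,C_d\,\omega_d(A_\ell(z))\le1\qquad\text{for all }z\in S.\tag{12}$$

The *type* of $z\in S$ is the integer $j$ with $\rho^{j+1}<4\sqrt{i+1}\,\alpha_{i+1}\le\rho^j$. We have $j\ge1$ by (12) and $\alpha_{i+1}^d\le\omega_d$. We have $j\le\ell$ because $\alpha_{i+1}\ge\rho^\ell$.

The image under $A_\ell(z)$ of a ball of radius $r$ is an ellipsoid. Cut each of its first $i$ axes into pieces of length at most $2\alpha_{i+1}r$. If $z$ has type $j$, this covers the ellipsoid by at most
$$2^i\omega_d\,\alpha_{i+1}^{-d}\le\rho^{-jd}/\ell\tag{13}$$
sets of diameter at most $2\sqrt{i+1}\,\alpha_{i+1}r\le\rho^jr/2$.

Suppose that $|u[t-\ell]-z|\le r$ and that the $\ell$ residuals preceding time $t$ are at most $\tau$ in modulus. Since $F$ is Lipschitz with a quadratic Taylor remainder,
$$\big|u[t]-F^\ell(z)-A_\ell(z)(u[t-\ell]-z)\big|\le C_3(r^2+\tau),\tag{14}$$
where $C_3$ depends only on $\ell,G,G_2,\rho$.

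Let $X_a$ consist of the histories $u[t]$ with $t>a\ell$ whose last $a\ell$ residuals are at most $\rho^a/(8C_3)$ in modulus. Let $N_a$ be the least number of sets of Hilbert diameter at most $\rho^a$ that cover $X_a$. If $a>\ell$ and $u[t]\in X_a$, then $u[t-\ell]\in X_{a-j}$ for every $1\le j\le\ell$.

Sort these predecessors $u[t-\ell]$ by type. Those of type $j$ can be divided into $N_{a-j}$ sets of diameter at most $r=\rho^{a-j}$. Choose a member $z$ of each nonempty set. For all large $a$, the right side of (14) is at most $\rho^a/4$. By (13), the histories $u[t]$ coming from one set are then covered by $\rho^{-jd}/\ell$ sets of diameter at most $\rho^a$. Thus
$$\rho^{ad}N_a\le\frac1\ell\sum_{j=1}^{\ell}\rho^{(a-j)d}N_{a-j}$$
for all large $a$. The finitely many remaining $N_a$ are bounded by compactness of $U$. Hence $\rho^{ad}N_a$ is bounded independently of the sequence, which is $d$-confinement.

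We now bound the dimension. In orthonormal coordinates, $\rho^{-1}A_1(z)$ is the map
$$P_w:y\mapsto(w\cdot y,\ y_1,y_2,\ldots),\qquad w_j=\rho^{-j}f_j(z),\qquad\sum_j|w_j|\le G/\rho.$$
Put $q=i+1$. The product of the $q$ largest singular values of a composition of $\ell$ such maps is the norm of its $q$th exterior power. The exterior power of $P_w$ is affine in $w$, so this norm is convex and continuous in each of the $\ell$ vectors $w$. It therefore suffices to bound it when each $w$ has a single nonzero entry $\pm G/\rho$.

In that case, each new coordinate is $\pm G/\rho$ times one older coordinate. Distinct basis vectors then have images with disjoint supports. Suppose the $j$th basis vector gives rise to $n_j$ of the $\ell$ new coordinates. Its image has norm at most $\sqrt{\ell+1}\,(G/\rho)^{n_j}$, and $\sum_jn_j=\ell$. All singular values of the composition are at least 1, so
$$\omega_d(A_\ell(z))\le(\ell+1)^{q/2}\,(G\rho^{d-1})^\ell .$$
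For $d>D_0$ this decays exponentially, uniformly in $f$ and $z$. The remaining claims follow. ■

## V. Lower Bounds

We now show that the dimension (2) is attained. The following theorem and (7) together give (3).

**Theorem 4:** *Let $G>2$ and let $n$ be large.*

*(a) For every sequential predictor there are $x^n$ and $f\in\mathcal F(G,\rho)$ with $l_n(f)=0$ and $l_n(\hat x)=\tilde\Omega(n^{1-2/D_0})$.*

*(b) For every $\epsilon>0$ there is $G_2$ with the following property. For every sequential predictor there are $x^n$ and a smooth $f\in\mathcal F(G,\rho)$ with constant $G_2$ such that $l_n(f)=0$ and $l_n(\hat x)\ge n^{1-4/D_0-\epsilon}$.*

*(c) If $D_0\ge2$, then $R_n(\sigma)=\tilde\Omega(\Psi_{D_0}(n,\sigma))$, uniformly in $0\le\sigma\le1$.*

By part (c), the factor $1+o(1)$ in (6) cannot be replaced by 1.

### A. Proof of Theorem 4

Let $\gamma=1/\ln n$ in parts (a) and (c), and let $\gamma$ be a small constant in part (b). On $[1/4,\infty)$, let $T$ be a triangle wave with slopes $\pm(G-\gamma)$ and range $I=[1/2,3/4]$. Let $T$ equal a constant $T(0)\in I$ on $(-\infty,1/8]$, and interpolate linearly in between. Then $T$ is $(G-\gamma)$-Lipschitz.

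A *lap* is an interval between consecutive corners of the wave. A *trimmed lap* is a lap with length $\gamma$ removed at each end. All trimmed laps have the same image $I_0\subset I$. The next lemma uses a standard growth argument for piecewise expanding maps, in the manner of [22].

**Lemma 4:** *Let $0<r\le\rho$ and $a=\lfloor\lambda^{-1}\ln(1/r)\rfloor$. There are at least $c\,r^{-D_0(1-C\gamma)}$ subintervals of $I_0$ with the following properties.*

1. *Each is mapped onto $I_0$ by an iterate of $T$ of order between $a$ and $C\ln(1/r)$, passing only through trimmed laps.*
2. *Take the first $a$ samples of two orbits that start in different subintervals. The resulting histories are at least $2\gamma r$ apart on those $a$ coordinates alone.*

*The constants do not depend on $\gamma$.*

*Proof:* Start with $I_0$. Repeatedly intersect the current intervals with the trimmed laps and apply $T$ to each piece. After $\ell$ steps, each interval has its own word of $\ell$ laps.

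Suppose there are $P$ intervals of total length $\Lambda$. Corners are at least $1/(4G)$ apart, so the intervals meet the removed zones at most $4G\Lambda+(1+8G\gamma)P$ times. Each meeting removes length at most $2\gamma$. Let $C_0=8G/(G-2)$. If $P\le C_0\Lambda$, the next family satisfies
$$\Lambda'\ge(G-C\gamma)\Lambda,\qquad P'\le(2+8G\gamma)P+4G\Lambda\le C_0\Lambda'$$
for small $\gamma$. The condition $P\le C_0\Lambda$ holds initially, and hence always. Intervals of length at least $1/(2C_0)$ therefore carry at least half the total length. After $\ell$ steps there are at least $c(G-C\gamma)^\ell$ such long intervals.

A long interval that contains no whole trimmed lap meets at most two of them. The longer piece has at least half its length, less $3\gamma$. Since $G>2$, the image of that piece is longer than the original interval by a fixed factor. After boundedly many further steps we thus reach a whole trimmed lap, and then $I_0$. Pulling back gives a subinterval of $I_0$ for each long interval.

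Take $\ell=a+a'$ with $a'=\lfloor\ln(1/r)/\ln G\rfloor$. Then $G^\ell\ge G^{-2}r^{-D_0}$, which gives the count and property 1. Orbits with different words differ by at least $2\gamma$ at some position. If that position is at most $a$, the histories are at least $2\gamma\rho^a$ apart. Otherwise the $a$th samples differ by at least $2\gamma G^{-a'}$. Both quantities are at least $2\gamma r$. □

*Parts (a) and (b).* Let $s=1$ in (a) and $s=2$ in (b). Apply Lemma 4 with $r=n^{-1/D_0}$, and keep $N=\lfloor cn^{1-C\gamma}/\ln n\rfloor$ of the subintervals. By property 1, there is an exact orbit $x^0[1],\ldots,x^0[n]$ of $T$ that passes through all of them in turn and stays in trimmed laps. Set $T(0)=x^0[1]$. For (b), convolve $T$ with a smooth symmetric probability kernel supported in $(-\gamma,\gamma)$. This changes neither the orbit nor $T(0)$.

By property 2, the histories $u^0[t]$ of this orbit include the centers of $N$ disjoint open balls of radius $\gamma r$. Put $R=\gamma rN/(2n)$, and call $t$ *novel* if $\|u^0[t]-u^0[t']\|>R$ for all $1\le t'<t$.

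Suppose one of the balls contains no novel history. Starting at its center and stepping repeatedly to an earlier history within distance $R$, we find at least $\gamma r/R=2n/N$ times whose histories lie in that ball. This can happen for at most $N/2$ balls. Hence there are at least $N/2$ novel times.

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to 1 on $[-1/4,1/4]$ and zero outside $(-1/2,1/2)$. With independent fair signs $\zeta_t$ and $\alpha=R^s/\ln^3n$, define
$$g(u)=\alpha\sum_{t>1\text{ novel}}\zeta_t\prod_{j\ge1}\chi\big(\rho^{j-1}(u_j-u^0_j[t])/R\big).$$
The summands have disjoint supports, and each has only $O(\ln n)$ nonconstant factors on $U$. So $g$ is $O(\ln^{-2}n)$-Lipschitz, and for $s=2$ its gradient is $O(1)$-Lipschitz. Also $g(0)=0$.

Generate the signal by $x[t]=x^0[t]+g(u[t])$. Since $x^0[t-1]=x[t-1]-g(u[t-1])$, it is predicted exactly by
$$f(u)=T\big(u_1-g(u_2,u_3,\ldots)\big)+g(u).$$
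This function has Lipschitz constant $G-\gamma+O(\ln^{-2}n)\le G$. In (b) it is smooth, with a constant independent of $n$.

We always have $\|u[t]-u^0[t]\|\le\alpha\le R/4$. At a novel time $t>1$, therefore, $x[t]=x^0[t]+\alpha\zeta_t$, and no earlier history has entered the support of the summand indexed by $t$. The sign $\zeta_t$ is thus independent of the past. Every predictor has expected loss at least
$$(N/2-1)\alpha^2=\tilde\Omega\big(n^{1-2s/D_0-C\gamma}\big).$$
This proves (a), and proves (b) when $\gamma$ is small enough.

*Part (c).* By (a), we may assume $n\sigma^{D_0}\ge1$. Put $\tau=\sigma/4$ and apply Lemma 4 with $r=\rho\tau$, obtaining $N\ge c\sigma^{-D_0}$ subintervals. Let $m\ge0$ be the least integer with $\rho^{m^2/2}\le N/(2n)$. Then
$$\lambda m\le\sqrt{2\lambda\ln(n\sigma^{D_0})}+C.\tag{15}$$
For each subinterval, fix an orbit segment of $a$ samples starting there, and extend it backward by $m$ samples. This is possible because $T(I)=I$. Call these segments *targets*.

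A subinterval of $I$ containing no whole lap grows under $T$ by a factor at least $(G-\gamma)/2$. Hence an interval of length $n^{-2}$ covers $I$ after $O(\ln n)$ steps. From any state, one perturbation of size at most $n^{-2}$ therefore steers the orbit onto any target within $O(\ln n)$ steps.

Generate $x[t]=T(x[t-1])+e[t]$ in $J=\lfloor cn/\ln n\rfloor$ episodes, with $e[t]=0$ except as follows. Episode $i$ has three stages.

1. Steer to target number $i\bmod N$ and traverse it.
2. Take $m$ steps with $e[t]$ independent and uniform on $[-\tau,\tau]$.
3. Take one query step with $e[t]=\tau\zeta_i$, where $\zeta_i$ is an independent fair sign.

All samples lie in $[1/4,1]$. The residuals of stages 2 and 3 have conditional mean zero, so every predictor satisfies $\mathbb E\,l_n(\hat x)\ge\mathbb E\sum_te[t]^2-n^{-3}$.

Let $\|\cdot\|'$ be the norm restricted to the first $a+m$ coordinates. Let $z_i$ be the history at query $i$, and put $R=2\gamma r\rho^m\le\tau\rho^m$. Queries with different targets are at least $R$ apart in $\|\cdot\|'$. For two queries with the same target, expose the second stage of the later one a step at a time. The probability that they are closer than $R$ is at most
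$$\prod_{j=1}^m\frac{R\rho^{1-j}}{\tau}\le\rho^{m^2/2}.$$
At most $n/N$ other queries share a given query's target. So each query is *isolated*, meaning at least $R$ from all the others, with probability at least $1/2$.

Put $\eta=\ln^{-2}n$, and let $f(u)=T(u_1)+g(u)$, where
$$g(u)=\eta\sum_{i\text{ isolated}}\zeta_i\,\big(R/2-\|u-z_i\|'\big)_+ .$$
The function $g$ is $\eta$-Lipschitz, so $f\in\mathcal F(G,\rho)$. Also $l_n(f)\le n(2\tau)^2\le n\sigma^2$, and
$$\sum_te[t]^2-l_n(f)=\sum_t\big(2e[t]g(u[t])-g(u[t])^2\big).$$

We bound the terms $2e[t]g(u[t])$ by stage. Steering steps contribute $O(1/n)$ in total. At a step of stage 2, the residual, the last $a+m$ samples, and the locations of the bumps are all independent of the signs, so the term has mean zero. An isolated query contributes $\eta\tau R$. Hence
$$\mathbb E\,[l_n(\hat x)-l_n(f)]\ge\tfrac12J\eta\tau R-n\eta^2R^2-O(1/n).$$
The second term is negligible because $R\le\tau$ and $n\eta=o(J)$. The first is $\tilde\Omega(n\sigma^2\rho^m)$, which is $\tilde\Omega(\Psi_{D_0}(n,\sigma))$ by (15). The third is negligible because $\Psi_{D_0}$ is bounded away from zero when $D_0\ge2$. ■

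## VI. Conclusions

We have compared the prediction of an individual sequence from its own past with regression on arbitrary regressors. At fixed order and in the worst case, the two have the same regret up to a constant for every class with range strictly inside that of the signal. When a competitor predicts well, its dynamics confine the regressors. A context tree then competes with all Lipschitz predictors of exponentially fading memory at a polynomial rate. For smooth competitors, the Lyapunov dimension takes the place of the model order.

Three gaps remain. The constant in Theorem 1 is exponential in the order, and the reduction is not computationally efficient. The bounds in (3) differ by logarithmic factors. For Lipschitz competitors with $G>2$ and $D_0\ge2$, we have located the critical dimension only between $\lambda^{-1}\ln(G/\rho)$ and $\lambda^{-1}\ln\lceil G/\rho\rceil$ when $G/\rho$ is not an integer.
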